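# PRECONDITIONED GMRES FOR TOEPLITZ-PLUS-HANKEL SYSTEMS WHOSE SYMBOL DETERMINANT CHANGES SIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner of Ku and Kuo for real Toeplitz-plus-Hankel systems is studied without the assumption that $|f|^2-|g|^2$ stays away from zero, where $f$ and $g$ are the generating functions. We consider generating sequences with a finite $s$th moment, $s\ge1$. For a dense $G_\delta$ set of such sequences, and for all orders $N$ outside a set of arbitrarily small density, we show that the inverse matrix has bounded entries and that $k$ steps of GMRES in exact arithmetic reduce the residual by the factor $(Ck^{1/2-s})^k$, with $C$ independent of $N$. The bound holds for every right-hand side after a diagonal scaling, and for all but an arbitrarily small fraction of right-hand sides without scaling. It needs no symmetry or rationality, and it holds although the condition number grows like $N$ whenever $|f|^2-|g|^2$ has a zero. Symmetric indefinite Toeplitz matrices in the same moment class are also covered, if the zeros of $f$ are simple and their arguments in $(0,\pi)$, together with $\pi$, are rationally independent. Finally, for arbitrary Hermitian $A$ and $P$ and a fixed right-hand side, we bound the measure of the set of real $\lambda$ for which $P-\lambda I$ is a poor preconditioner for $A-\lambda I$. The bound involves the matrices only through the trace norm of $P-A$.

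## 1. Introduction

Toeplitz-plus-Hankel systems $A\mathbf x=\mathbf b$ occur in inverse scattering and in other problems of signal processing. Their matrices can be written as $A=T+JT_H$, where $T$ and $T_H$ are $N\times N$ Toeplitz matrices with generating functions $f$ and $g$, and $J$ reverses the order of the components. Direct methods based on displacement structure cost $O(N\log^2N)$ operations (see [10] for a recent account). A preconditioned iteration costs $O(N\log N)$ operations per step, so the main question is whether the number of steps stays bounded as $N$ grows.

For positive definite Toeplitz matrices this question is well understood, both for positive generating functions [2], [5], [19] and for those with zeros of even order [15]. Ku and Kuo [11] aimed at indefinite and nonsymmetric Toeplitz-plus-Hankel systems. They replaced $T$ and $T_H$ by circulants to obtain a preconditioner $P$, and analyzed it for rational $f$ and $g$. Their hypothesis [11, (4.2)], required uniformly in $N$, says that

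$$d=|f|^2-|g|^2$$

has no zero on the unit circle. For real matrices $d$ is a real function, and a change of sign survives every small perturbation. The hypothesis therefore fails on an open set of problems. In fact it fails for all three rational test problems of [11] (see §5), and yet the iteration counts reported there do not grow with $N$.

Less is known in the presence of sign changes. Indefinite Toeplitz systems were treated by Serra [18], and symmetrized nonsymmetric ones by Pestana [14], among others. The closest results known to us are those of Chan, Potts and Steidl [3], [4] for Toeplitz matrices. They obtain $O(N\log^2N)$ operations under the assumption that the condition number grows polynomially, and a bounded number of GMRES steps for rational generating functions. Their theory allows multiple zeros, and in [3] jumps, which our first result does not. We know of no earlier bound independent of $N$ for nonrational generating functions with sign changes.

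Our approach rests on a simple observation. When $d$ vanishes, the spectral norms of $A^{-1}$ and $P^{-1}$ are unbounded. However, $P-A$ is concentrated in the corners, and the iteration is controlled as soon as the *entries* of the two inverses are bounded. This is a finite-dimensional form of the limiting absorption principle of scattering theory [20]. Most of the work lies in proving the entry bound for a nonsymmetric $A$.

We obtain two main results, both in exact arithmetic. The first (Theorem 4) concerns real generating sequences with a finite $s$th moment, $s\ge1$. For a dense $G_\delta$ set of them, and for all $N$ outside a set of arbitrarily small density, the entries of $A^{-1}$ and $P^{-1}$ are bounded and GMRES converges superlinearly at a rate independent of $N$. A fixed reduction of the residual then costs $O(N\log N)$ operations, for every $\mathbf b$ in a weighted norm and for most $\mathbf b$ in the Euclidean norm. In particular, a generic real Toeplitz-plus-Hankel matrix has condition number $O(N)$ for most $N$. Toeplitz matrices behave differently, since a banded Toeplitz matrix with nonzero winding number is exponentially ill conditioned [17].

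The second result (Theorem 5) makes no assumption on zeros and holds for every $N$, but it requires symmetry and admits a set of exceptional shifts. Let $A$ and $P$ be any Hermitian matrices, let $\tau$ be the trace norm of $P-A$, and fix $\mathbf b$ and $0<\rho\le1$. Then $k$ steps of GMRES for $A-\lambda I$, preconditioned by $P-\lambda I$, reduce the residual by $\rho^k$ for all real $\lambda$ outside a set of measure at most $32\tau/(\rho k)$. For $\rho\le1/8$ this is sharp up to the constant. Exceptional frequency sets of small measure are used for Helmholtz resolvent bounds in [12], and GMRES near resonances is studied in [7].

The notation is fixed in §2. In §3 we derive the convergence rate from bounds on the entries of the inverses. These bounds and the two main theorems are proved in §4, and §5 contains examples.

## 2. The preconditioner and the generating functions

Let $\mathcal W$ be the Wiener algebra of functions $F(z)=\sum F_nz^n$ on $|z|=1$ with $\sum|F_n|<\infty$, and put $\tilde F(z)=F(1/z)$. For $s\ge1$, let $\mathcal W_s$ be the Banach space of pairs $f=\sum t_nz^n$, $g=\sum h_nz^n$ with real coefficients and finite norm

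$$\sum_n(1+|n|)^s(|t_n|+|h_n|).$$

Rows and columns are numbered from $0$ to $N-1$, and

$$A=T+JT_H,\qquad T=(t_{m-n}),\qquad T_H=(h_{m-n}).$$

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. For a matrix $M$ we also use

$$|M|_1=\sum_{m,n}|M_{mn}|,\qquad |M|_\infty=\sup_{m,n}|M_{mn}|.$$

For $F\in\mathcal W$, let $K(F)$ be the circulant with entries $\sum_lF_{m-n+lN}$. The map $K$ is multiplicative, and $JK(F)J=K(\tilde F)$. With $f_N$ and $g_N$ denoting the partial sums over $|n|<N$, the preconditioner of [11] is

$$P=K(f_N)+JK(g_N).\tag{2.1}$$

Products with $A$ and $P^{-1}$ take $O(N\log N)$ operations [11, §3]. For $g=0$, (2.1) is the circulant of [2].

The difference $\Delta=P-A$ equals $\Delta T+J\Delta T_H$. Here $\Delta T$ has the entries $t_{m-n+N}$ above the diagonal, $t_{m-n-N}$ below it and zeros on it, and $\Delta T_H$ is formed in the same way from $h$. With $\langle m\rangle=\min(m,N-1-m)$, we get

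$$\sum_n|\Delta_{mn}|\le\sum_{\langle m\rangle<|l|<N}(|t_l|+|h_l|),\qquad |\Delta|_1\le\sum_l|l|(|t_l|+|h_l|).\tag{2.2}$$

The symbol of $A$ and its determinant are

$$\Phi=\begin{bmatrix}f&\tilde g\\ g&\tilde f\end{bmatrix},\qquad d=\det\Phi=|f|^2-|g|^2=\tilde d .$$

We call $(f,g)\in\mathcal W_1$ a *simple pair* if the zeros of $d$ on the unit circle are $e^{\pm i\theta_j}$, where $0<\theta_1<\dots<\theta_\nu<\pi$ and $\nu\ge0$, and if the functions

$$\varphi=\frac{p\tilde f}{d},\qquad\psi=\frac{pg}{d},\qquad\text{where}\quad p(z)=\prod_{j=1}^{\nu}(z+z^{-1}-2\cos\theta_j),\tag{2.3}$$

extend to elements of $\mathcal W$. The next lemma supplies such pairs. A similar use of Wiener's lemma under a first moment condition is made in [8].

**LEMMA 1.** *Let $F=\tilde F$ have real coefficients with $\sum(1+|n|)|F_n|<\infty$, and let all its zeros on the unit circle be simple. Form $p$ from these zeros as in (2.3). Then $F/p$ is real on the circle and invertible in $\mathcal W$. Under small perturbations of $F$ in this class, the zeros remain simple and equal in number, and both the zeros and $F/p\in\mathcal W$ vary continuously.*

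*Proof.* The function $F(e^{i\theta})$ is real, even and $C^1$, so it has no simple zero at $0$ or $\pi$. The assertions about the zeros follow because the given norm dominates the $C^1$ norm. If $\nu\ge1$, write $1/p=\sum_\zeta c_\zeta/(z-\zeta)$, summed over the $2\nu$ zeros. Then

$$\frac Fp=\sum_\zeta c_\zeta\sum_nF_n\frac{z^n-\zeta^n}{z-\zeta}.$$

The last quotient has norm $|n|$ in $\mathcal W$. Hence $F/p\in\mathcal W$, and its continuity in $F$ follows by dominated convergence. Since the zeros of $F$ are simple, $F/p$ does not vanish, and Wiener's lemma shows that it is invertible. For $\nu=0$ only this last step is needed. □

Thus a pair is simple if $d$ has only simple zeros. It is also simple if $f=\tilde f$, $g=\tilde g$, and each of $f+g$ and $f-g$ has only simple zeros, because then $\varphi\mp\psi=p/(f\pm g)$. The second case includes symmetric indefinite Toeplitz matrices.

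## 3. Convergence rate of the iteration

We use GMRES with right preconditioning and zero initial guess. Since $AP^{-1}=I-\Delta P^{-1}$, the residual $\mathbf r_k=\mathbf b-A\mathbf x_k$ satisfies

$$\|\mathbf r_k\|=\min\{\|q(\Delta P^{-1})\mathbf b\|:\ \deg q\le k,\ q(1)=1\}.\tag{3.1}$$

The following estimate is due to Moret [13]. We include a short proof.

**LEMMA 2.** *Let $B=I-X$ be invertible. For every vector $\mathbf c$ and every $k\ge0$ there is a polynomial $q$ of degree at most $k$ with $q(1)=1$ and*

$$\|q(X)\mathbf c\|\le\|\mathbf c\|\prod_{j=1}^k\sigma_j(X)\,\sigma_j(B^{-1}).$$

*Proof.* Let $k\ge1$. The minimum over $q$ is the distance from $\mathbf c$ to the span of $B\mathbf c,\dots,B^k\mathbf c$. It is zero if $\mathbf c,\dots,B^k\mathbf c$ are linearly dependent. Otherwise put

$$\xi=\mathbf c\wedge B\mathbf c\wedge\dots\wedge B^{k-1}\mathbf c=\pm\,\mathbf c\wedge X\mathbf c\wedge\dots\wedge X^{k-1}\mathbf c .$$

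The distance is the ratio of volumes $\|\mathbf c\wedge(\wedge^kX)\xi\|/\|(\wedge^kB)\xi\|$. The claim follows from $\|\wedge^kM\|=\prod_{j\le k}\sigma_j(M)$, applied to $X$ and $B^{-1}$. □

Define $D=\operatorname{diag}(w_m)$, $w_m>0$, by

$$w_m^2=(1+\langle m\rangle)^{-s-1}+\sum_{\langle m\rangle<|l|<N}(|t_l|+|h_l|).$$

By *scaled GMRES* we mean GMRES for $D^{-1}A\mathbf x=D^{-1}\mathbf b$ with the preconditioner $D^{-1}P$. It minimizes $\|D^{-1}\mathbf r_k\|$ and needs $O(N)$ additional operations per step.

**THEOREM 1.** *Let $(f,g)\in\mathcal W_s$, and let $A$ and $P$ be invertible with $|A^{-1}|_\infty\le R$ and $|P^{-1}|_\infty\le R$. There is a constant $C$, depending only on $s$, $R$ and the norm of the pair, for which the following hold with $\epsilon_k=(Ck^{1/2-s})^k$, $k\ge1$.*

(a) *The eigenvalues of $P^{-1}A$, ordered by decreasing distance from $1$, satisfy $|\lambda_k-1|\le Ck^{1/2-s}$ and $|\lambda_k|\ge1/C$.*

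(b) *Scaled GMRES satisfies $\|D^{-1}\mathbf r_k\|\le\epsilon_k\|D^{-1}\mathbf b\|$ for every $\mathbf b$.*

(c) *Unscaled GMRES satisfies, for every $\mathbf b=A\mathbf x$,*

$$\|\mathbf r_k\|\le\epsilon_k\min\{\|\mathbf x\|_\infty,\ \|P^{-1}\mathbf b\|_\infty,\ \sqrt N\,\|\mathbf b\|\}.$$

*For each $\delta\in(0,1)$ it satisfies $\|\mathbf r_k\|\le\delta^{-1/2}\epsilon_k\|\mathbf b\|$ for all $k$, unless $\mathbf b/\|\mathbf b\|$ lies in a subset of the unit sphere of relative measure at most $\delta$.*

*Proof.* The constant $C$ may increase from line to line. Each value of $\langle m\rangle$ occurs at most twice, so

$$\sum_{\langle m\rangle\ge l}w_m^2\le C(1+l)^{1-s},\qquad l\ge0.\tag{3.2}$$

Put $Z=D^{-1}\Delta P^{-1}$ and $X=ZD$, so that $D^{-1}AP^{-1}D=I-X$. By (2.2),

$$|Z_{mn}|\le Rw_m,\qquad|X_{mn}|\le Rw_mw_n .$$

The entries of $(I-X)^{-1}-I=D^{-1}\Delta A^{-1}D$ obey the same bound as those of $X$. Hence $\|(I-X)^{-1}\|\le C$.

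Set to zero the rows and columns of $X$ whose indices satisfy $\langle m\rangle<l$. This is a change of rank at most $4l$, and by (3.2) it leaves a matrix of Frobenius norm at most $C(1+l)^{1-s}$. Thus $\sigma_j(X)\le C(1+l)^{1-s}(j-4l)^{-1/2}$ for $j>4l$. Taking $l=\lfloor j/8\rfloor$ gives

$$\sigma_j(X)\le Cj^{1/2-s},\qquad\prod_{j\le k}\sigma_j(X)\le(Ck^{1/2-s})^k .$$

Since $P^{-1}A$ is similar to $I-X$, part (a) follows from Weyl's product inequality and the bound on $(I-X)^{-1}$. Part (b) follows from Lemma 2.

For (c), use polynomials of the form $zq(z)$ in (3.1). We have

$$q(\Delta P^{-1})\Delta P^{-1}\mathbf b=Dq(X)Z\mathbf b .$$

Lemma 2 with degree $k-1$ now gives $\|\mathbf r_k\|\le(Ck^{1/2-s})^k\|Z\mathbf b\|$. By (2.2) and (3.2),

$$\|Z\mathbf b\|\le C\|P^{-1}\mathbf b\|_\infty=C\|\mathbf x-P^{-1}\Delta\mathbf x\|_\infty\le C(1+R|\Delta|_1)\|\mathbf x\|_\infty .$$

Also, $Z$ has Frobenius norm at most $C\sqrt N$. Therefore $\|Z\mathbf b\|\le C\sqrt N\|\mathbf b\|$, and the mean of $\|Z\mathbf b\|^2$ over the unit sphere is at most $C^2$. Markov's inequality completes the proof. □

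## 4. Analysis of the preconditioner

The hypothesis of Theorem 1 is established in four steps.

Step 1: Describe $P^{-1}$ for large $N$ in terms of the numbers $\cot(N\theta_j/2)$ (Lemma 3).

Step 2: Determine the values of these numbers for which $A^{-1}$ has bounded entries (Lemma 4, Theorem 2).

Step 3: Show that the excluded values form a proper algebraic set for the even pairs of §2 and for generic pairs (Lemmas 5 and 6, Theorem 3).

Step 4: Use equidistribution to avoid this set for most $N$ (Theorem 4).

Symmetric systems with arbitrary zeros are treated separately in §4.5.

### 4.1. The inverse of $P$

To pass to the limit, we label each index by its representative modulo $N$ in $[-N/2,N/2)$, and extend matrices and vectors by zero to all of $\mathbb Z$. The two ends of the original index range then meet at the origin, and $J$ acts as $n\mapsto-1-n$ modulo $N$. On $\mathbb Z$ we write $J$ for the reflection $n\mapsto-1-n$, and $L(F)=(F_{m-n})$ for convolution with a sequence or with the coefficients of a function.

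Let the pair be simple. For $y\in\mathbb C^\nu$, define the even bounded sequence

$$\gamma_y(n)=\sum_{j=1}^{\nu}c_j\frac{\sin(|n|\theta_j)+y_j\cos(n\theta_j)}{2\sin\theta_j},\qquad c_j=\prod_{l\ne j}(2\cos\theta_j-2\cos\theta_l)^{-1}.\tag{4.1}$$

For $\nu=0$, let $\gamma_y$ be the unit impulse. The $j$th fraction in (4.1) is a fundamental solution for $L(z+z^{-1}-2\cos\theta_j)$, and $1/p=\sum_jc_j/(z+z^{-1}-2\cos\theta_j)$. Hence $L(p)L(\gamma_y)=I$. Put

$$P_\infty=L(f)+JL(g),\qquad G(y)=\bigl(L(\varphi)-JL(\psi)\bigr)L(\gamma_y).$$

By (2.3),

$$f\varphi-\tilde g\psi=p,\qquad g\varphi-\tilde f\psi=0,\tag{4.2}$$

and so $P_\infty G(y)=I$. When no $N\theta_j$ is a multiple of $2\pi$, let

$$y(N)=\bigl(\cot(N\theta_1/2),\dots,\cot(N\theta_\nu/2)\bigr).$$

**LEMMA 3.** *Let $(f,g)\in\mathcal W_1$ be simple, and let $N\to\infty$ along a sequence on which $y(N)\to y\in\mathbb R^\nu$. Then $P$ is eventually invertible, $|P^{-1}|_\infty$ stays bounded, and $P^{-1}\to G(y)$ entrywise.*

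*Proof.* For the parameter $y(N)$, the $j$th fraction in (4.1) equals

$$\frac{\cos((N/2-|n|)\theta_j)}{2\sin\theta_j\,\sin(N\theta_j/2)} .$$

It takes the same value at $n$ and $n-N$ for $0\le n\le N$. Its restriction to $|n|\le N$ thus extends to an $N$-periodic fundamental solution. It follows that $K(p)^{-1}$ has the entries $\gamma_{y(N)}(m-n)$.

By (4.2), the matrix $P_0=K(f)+JK(g)$ has the inverse $(K(\varphi)-JK(\psi))K(p)^{-1}$. Since $\varphi,\psi\in\mathcal W$, the entries of this inverse are bounded by some $R$ independent of $N$, and they tend to those of $G(y)$ by dominated convergence. Finally,

$$|P_0-P|_1\le N\sum_{|l|\ge N}(|t_l|+|h_l|)\to0 .$$

The $j$th term of the Neumann series $\sum_{j\ge0}(P_0^{-1}(P_0-P))^jP_0^{-1}$ has entries bounded by $R(R|P_0-P|_1)^j$. Thus $P$ is eventually invertible and $|P^{-1}-P_0^{-1}|_\infty\to0$. □

### 4.2. The inverse of $A$

Let $\Gamma(F)$ be obtained from $L(F)$ by keeping only the entries for which exactly one of the two indices is negative, and put

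$$\Delta_\infty=\Gamma(f)+J\Gamma(g).$$

In the new labeling, $\Delta T\to\Gamma(f)$ entrywise, and $|\Delta T|_1\to\sum|l||t_l|=|\Gamma(f)|_1$. These two facts imply convergence in the norm $|\cdot|_1$. The same argument applies to $J\Delta T_H$, so

$$|\Delta-\Delta_\infty|_1\to0.\tag{4.3}$$

**LEMMA 4.** *Let $E_n,E,G_n,G$ be matrices on $\mathbb Z$ such that $|E|_1<\infty$, $|E_n-E|_1\to0$, $\sup_n|G_n|_\infty<\infty$, and $G_n\to G$ entrywise. Then $EG$ is compact on $\ell^1$, and $u_n\to u$ in $\ell^1$ implies $E_nG_nu_n\to EGu$ in $\ell^1$. If $I-EG$ is injective on $\ell^1$, there is $c>0$ such that $\|(I-E_nG_n)u\|_1\ge c\|u\|_1$ for all $u$ and all large $n$.*

*Proof.* The map $E:\ell^\infty\to\ell^1$ has norm at most $|E|_1$ and is a norm limit of finite matrices. It is therefore compact, and it takes bounded, pointwise convergent sequences to norm convergent ones. This proves the first two assertions.

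If the last one fails, then along a subsequence there are unit vectors $u_n$ with $u_n-EG_nu_n\to0$. By compactness a further subsequence converges to a unit vector $u$. Then $u=EGu$, a contradiction. □

We define the *resonance set* of a simple pair as

$$\mathcal R=\{y\in\mathbb C^\nu:\ I-\Delta_\infty G(y)\text{ is not injective on }\ell^1(\mathbb Z)\}.$$

**THEOREM 2.** *Under the assumptions of Lemma 3, $A$ is eventually invertible with $|A^{-1}|_\infty$ bounded if and only if $y\notin\mathcal R$.*

*Proof.* If $y\notin\mathcal R$, then (4.3) and Lemmas 3 and 4 bound $(I-\Delta P^{-1})^{-1}$ in the $\ell^1$ operator norm. Hence $A^{-1}=P^{-1}(I-\Delta P^{-1})^{-1}$ has bounded entries.

Conversely, let $|A^{-1}|_\infty$ be bounded. Then $(I-\Delta P^{-1})^{-1}=I+\Delta A^{-1}$ is bounded in the $\ell^1$ operator norm. If $u=\Delta_\infty G(y)u$, the truncations $u_N$ of $u$ satisfy $(I-\Delta P^{-1})u_N\to0$ by Lemma 4. Therefore $u=0$. □

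### 4.3. The resonance set

We call a simple pair *regular* if $\mathcal R$ does not contain the point

$$y^*=(-i,\dots,-i).$$

For a regular pair, $I-\Delta_\infty G(y^*)$ is invertible by the Fredholm alternative. The difference $G(y)-G(y^*)$ is affine in $y$, and its range lies in the span of the $2\nu$ sequences $e^{\pm in\theta_j}$. Consequently $\mathcal R$ is the zero set of the polynomial

$$S(y)=\det\Bigl(I-\bigl(I-\Delta_\infty G(y^*)\bigr)^{-1}\Delta_\infty\bigl(G(y)-G(y^*)\bigr)\Bigr).$$

Since $S(y^*)=1$, the set $\mathcal R\cap\mathbb R^\nu$ is closed and has measure zero. For $\nu=0$ it is empty.

To decide regularity, suppose that $u=\Delta_\infty G(y^*)u$ with $u\in\ell^1$, and put $x=G(y^*)u$. Then $(P_\infty-\Delta_\infty)x=0$, and $x=0$ implies $u=0$. We fold $x$ into a sequence in $\mathbb C^2$, again called $x$, with components $x_1(n)=x(n)$ and $x_2(n)=x(-1-n)$ for $n\ge0$. The equation becomes

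$$\mathcal T(\Phi)x=0,\tag{4.4}$$

where $\mathcal T(F)=(F_{m-n})_{m,n\ge0}$ denotes a semi-infinite scalar or block Toeplitz matrix.

The sequence $\gamma_{y^*}$ is a combination of the $e^{i|n|\theta_j}$, and $L(\gamma_{y^*})$ commutes with $J$. Before folding we thus have $x=L(\gamma_{y^*})v$, where $v=(L(\varphi)-JL(\psi))u\in\ell^1$. After folding this gives

$$x(n)=\sum_{j=1}^\nu\xi_je^{in\theta_j}+O\Bigl(\sum_{|l|>n}|v_l|\Bigr),\qquad\xi_j\in\mathbb C^2.\tag{4.5}$$

The frequencies $-\theta_j$ are absent from (4.5), which is the reason for the choice of $y^*$.

**LEMMA 5.** *Let $(f,g)\in\mathcal W_1$ satisfy $f=\tilde f$ and $g=\tilde g$, and let each of $f+g$ and $f-g$ have only simple zeros on the unit circle. Then the pair is regular.*

*Proof.* Equation (4.4) splits into $\mathcal T(f\pm g)(x_1\pm x_2)=0$. We treat the upper sign, the other being identical. Let $a(z)=\prod(1-e^{i\theta_j}z)$, where the product runs over those $j$ for which $f+g$ vanishes at $e^{i\theta_j}$. By Lemma 1, $f+g=c\,\tilde aFa$, where $c\ne0$ is a constant and $F\in\mathcal W$ is real and has no zeros. Hence

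$$\mathcal T(\tilde a)w=0,\qquad w=\mathcal T(F)\mathcal T(a)(x_1+x_2).$$

The first equation says that $w$ is a combination of the sequences $e^{-in\theta_j}$. By the second and (4.5), $w$ is a combination of the $e^{in\theta_j}$ plus a sequence tending to zero. The frequencies $\pm\theta_j$ are distinct modulo $2\pi$, so $w=0$.

Since $F$ has winding number zero, $\mathcal T(F)$ is invertible on $\ell^\infty$ by Wiener–Hopf factorization [1], [9]. The matrix $\mathcal T(a)$ is unit lower triangular. Therefore $x_1+x_2=0$. □

For general pairs we use a perturbation argument, modeled on the proof that stable partial indices are generic [9]. The difficulty is that the perturbation must preserve both the special form of $\Phi$ and the zeros of $d$.

Suppose that $f$ and $g$ are Laurent polynomials and that $d$ has only simple zeros on the unit circle. Choose $\beta>1$ such that $d/p$ has no zero in $1/\beta\le|z|\le\beta$. The kernel of $\Phi(e^{-i\theta_j})$ is one-dimensional, and we let $\kappa_j$ span it. Define

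$$\mathcal Y=\Bigl\{x:\sum_{n\ge0}\beta^n\|x(n)\|<\infty\Bigr\},\qquad\mathcal X=\mathcal Y\oplus\operatorname{span}\{\kappa_je^{in\theta_j}:1\le j\le\nu\}.$$

We identify a sequence with its power series $\sum x(n)z^n$.

**LEMMA 6.** *Let $f$ and $g$ be real Laurent polynomials for which $d$ has only simple zeros on the unit circle.*

(a) *The operator $\mathcal T(\Phi):\mathcal X\to\mathcal Y$ is Fredholm of index zero. If it is injective, the pair is regular.*

(b) *If it is not injective, there is an integer $l$ such that adding $\varepsilon p^2z^l$ to a suitable one of $f$ and $g$ lowers the dimension of the kernel for all small real $\varepsilon\ne0$. The zeros of $d$ on the circle remain simple, and $p$, $\mathcal X$ and $\mathcal Y$ are unchanged.*

*Proof.* (a) A block Toeplitz operator whose Laurent polynomial symbol is nonsingular on $|z|=\beta$ is Fredholm on $\mathcal Y$, and its index is minus the winding number of the determinant on that circle [1], [9]. Here the winding number is $\nu$ for $p$ and zero for $d/p$, so the index on $\mathcal Y$ is $-\nu$. Each $\Phi\kappa_j/(1-e^{i\theta_j}z)$ is a Laurent polynomial. Thus $\mathcal T(\Phi)$ maps $\mathcal X$ into $\mathcal Y$, and the $\nu$ added dimensions raise the index to zero.

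Now let $u=\Delta_\infty G(y^*)u$. Then $u$ has finite support and $\sum\beta^{|l|}|v_l|<\infty$, so the remainder in (4.5) belongs to $\mathcal Y$. Equation (4.4) says that $\Phi x$ is a polynomial in $1/z$ without constant term. In particular it has no pole at $e^{-i\theta_j}$, which forces $\xi_j$ to be a multiple of $\kappa_j$. Hence $x\in\mathcal X$. Injectivity gives $x=0$ and then $u=0$.

(b) The perturbed symbol is $\Phi+\varepsilon p^2\Psi$, with

$$\Psi=\begin{bmatrix}z^l&0\\0&z^{-l}\end{bmatrix}\quad\text{or}\quad\Psi=\begin{bmatrix}0&z^{-l}\\z^l&0\end{bmatrix}.\tag{4.6}$$

It agrees with $\Phi$ at the zeros of $p$, and $d/p$ changes by $O(\varepsilon)$ in the annulus. This proves the last assertion.

Let the kernel have dimension $m\ge1$. Choose a basis $x^{(1)},\dots,x^{(m)}$ of the kernel, and a basis $Y^{(1)},\dots,Y^{(m)}$ of the bounded functionals annihilating the range. Taking a Schur complement identifies the perturbed kernel with the kernel of an $m\times m$ matrix $\varepsilon M+O(\varepsilon^2)$, where $M_{ab}=Y^{(a)}(\mathcal T(p^2\Psi)x^{(b)})$. It suffices to find $\Psi$ with $M\ne0$. Suppose that there is none, and fix a nonzero kernel element $x$ and a nonzero annihilating functional $Y$.

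As in (a), $w=\Phi x$ is a polynomial in $1/z$ without constant term, and $w\ne0$. Hence $x=\Phi^{-1}w$ is rational. Its only possible poles in the closed unit disk are the points $e^{-i\theta_j}$, and $px$ has no pole in the annulus.

The functional is given by the bilinear pairing with a sequence $Y(n)=O(\beta^n)$. Testing it on the images of finitely supported sequences shows that $\tilde\Phi^{T}Y$ is a polynomial in $1/z$. Thus $Y(z)$ is rational too. It is analytic for $|z|<1/\beta$, and hence for $|z|<1$ by the choice of $\beta$. Moreover, $pY$ has no pole in the annulus.

It follows that $Y(\mathcal T(p^2\Psi)x)$ is the mean value of $p^2\tilde Y^T\Psi x$ over $|z|=\beta$, and therefore also over $|z|=1$. By assumption it vanishes for all matrices (4.6). Substituting $z\mapsto1/z$ in one of the two terms of each integral, and letting $l$ run over $\mathbb Z$, we obtain

$$\tilde Y_1x_1+Y_2\tilde x_2=0,\qquad\tilde Y_1x_2+Y_2\tilde x_1=0.$$

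With the notation $x^\#=(\tilde x_2,\tilde x_1)^T$, these equations read $\tilde Y_1x+Y_2x^\#=0$. Hence $x^\#=\mu x$ for a scalar rational function $\mu$. The form of $\Phi$ gives $(\Phi x)^\#=\Phi x^\#$, so $w^\#=\mu w$ as well. Consequently,

$$x_aw_b^\#=x_a^\#w_b,\qquad a,b\in\{1,2\}.$$

We finish as in the proof of Coburn's lemma [6]. The left side vanishes at $0$ and has no pole in $|z|\le1$, except possibly at the points $e^{-i\theta_j}$. The right side has no pole in $1\le|z|\le\infty$, except possibly at the points $e^{i\theta_j}$. These two sets are disjoint. The common value is therefore a rational function without poles that vanishes at $0$, so it is zero for all $a$ and $b$. This contradicts $x\ne0$ and $w\ne0$. □

We call a regular pair *admissible* if $\theta_1,\dots,\theta_\nu,\pi$ are linearly independent over $\mathbb Q$.

**THEOREM 3.** *Let $s\ge1$. The set $\mathcal O$ of regular pairs for which $d$ has only simple zeros on the unit circle is open and dense in $\mathcal W_s$. The admissible pairs contain a dense $G_\delta$ subset of $\mathcal W_s$.*

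*Proof.* Let a sequence of pairs converge to a member of $\mathcal O$. By Lemma 1, the zeros are eventually simple, the $\theta_j$ converge, and $\varphi$ and $\psi$ converge in $\mathcal W$. Thus $G(y^*)$ converges entrywise and boundedly, while $\Delta_\infty$ converges in $|\cdot|_1$. Lemma 4 shows that the pairs are eventually regular. Hence $\mathcal O$ is open.

For density, start from Laurent polynomials $f$ and $g\ne0$. After adding a small real constant to $f$, we may assume that they have no common zero on the unit circle. The function $|g|^2/|f|^2$ has finitely many critical values on the set where $f\neq0$. Multiplying $f$ by a suitable real number close to $1$ therefore makes all zeros of $d$ simple. Finitely many applications of Lemma 6(b), followed by Lemma 6(a), give an arbitrarily close member of $\mathcal O$.

Finally, fix $\nu$ and an integer relation $m_0\pi+\sum m_j\theta_j=0$ with some $m_j\ne0$, $j\ge1$. The pairs in $\mathcal O$ which satisfy it form a relatively closed set. For such a pair $f(e^{i\theta_j})\ne0$, since otherwise $g$ would also vanish there and the zero of $d$ would not be simple. Multiply $f$ by

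$$1+\varepsilon\,p/(z+z^{-1}-2\cos\theta_j).$$

For small $\varepsilon\ne0$ this moves $\theta_j$ and fixes the other $\theta_l$, so it destroys the relation. Each of the countably many relations thus defines a nowhere dense set, and Baire's theorem completes the proof. □

### 4.4. The number of iterations

The preceding results are combined in the following theorem. It applies to a dense $G_\delta$ set of pairs by Theorem 3, and to every pair of Lemma 5 for which $\theta_1,\dots,\theta_\nu,\pi$ are rationally independent.

**THEOREM 4.** *Let $(f,g)\in\mathcal W_s$, $s\ge1$, be admissible, and let $0<\delta<1$. There are a constant $C$ and a set $\mathcal N$ of positive integers of natural density greater than $1-\delta$ such that the following hold for all $N\in\mathcal N$. If $\nu=0$, the set $\mathcal N$ contains all large integers.*

(a) *The matrices $A$ and $P$ are invertible, $|A^{-1}|_\infty\le C$, $|P^{-1}|_\infty\le C$, and $\|A^{-1}\|\le CN$. If $\nu\ge1$, then also $\|A^{-1}\|\ge N/C$.*

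(b) *The conclusions of Theorem 1 hold with a constant independent of $N$. In particular, $k$ steps reduce the residual by the factor $(Ck^{1/2-s})^k$, for every $\mathbf b$ in scaled GMRES, and for all $\mathbf b$ outside a fraction $\delta$ of the unit sphere in unscaled GMRES.*

(c) *If $f$ and $g$ are rational, there are an integer $\eta$ and a number $\rho<1$, depending only on the pair, such that unscaled GMRES satisfies $\|\mathbf r_{\eta+1}\|\le C\rho^N\|\mathbf b\|$ for every $\mathbf b$.*

*Proof.* The map $\xi\mapsto(\cot\pi\xi_j)_j$ is a diffeomorphism of $(0,1)^\nu$ onto $\mathbb R^\nu$. The preimage of $\mathbb R^\nu\setminus\mathcal R$ is open and has full measure, so it contains a finite union of closed boxes of measure greater than $1-\delta$. Let $\mathcal K$ be the image of this union. By Weyl's equidistribution theorem, the integers $N$ with $y(N)\in\mathcal K$ have density greater than $1-\delta$.

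For all large such $N$, the inverses of $A$ and $P$ exist and have uniformly bounded entries. Otherwise, by compactness of $\mathcal K$, some subsequence with $y(N)\to y\notin\mathcal R$ would contradict Lemma 3 or Theorem 2. For $\nu=0$ those two results apply to the full sequence of orders. This gives the upper bounds in (a), and (b) follows from Theorem 1.

For the lower bound in (a), return to the original indices. Put $\chi(n)=(1+\langle n\rangle)/N$ for $0\le n<N$ and $\chi(n)=0$ otherwise, and let $\mathbf e$ have the components $\chi(n)e^{-in\theta_1}$. The function $\chi$ has Lipschitz constant $1/N$, and the first moments of $t$ and $h$ are finite. Hence

$$A(\xi_1\mathbf e+\xi_2J\mathbf e)=(f\xi_1+\tilde g\xi_2)\mathbf e+(g\xi_1+\tilde f\xi_2)J\mathbf e+O(1/N)$$

in each component, where the functions are evaluated at $e^{i\theta_1}$. Let $(\xi_1,\xi_2)$ be a unit null vector of $\Phi(e^{i\theta_1})$. The right side then has norm $O(N^{-1/2})$. On the other hand $\|\mathbf e\|^2$ is of order $N$, and summation by parts gives $\mathbf e^*J\mathbf e=O(1)$ because $0<\theta_1<\pi$. Thus $\xi_1\mathbf e+\xi_2J\mathbf e$ has norm of order $N^{1/2}$, which proves (a).

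For (c) we use the low rank matrix introduced in [11, §4.2],

$$\Delta F=(t_{m-n+N}+t_{m-n-N})+J\,(h_{m-n+N}+h_{m-n-N}).$$

Up to reversal of rows or columns, each of its four terms is a section of a fixed Hankel matrix of finite rank. Let $\eta$ be any bound for the rank of $\Delta F$ that is independent of $N$. Explicit bounds in terms of the orders of $f$ and $g$ are given in [11]. We have

$$\|\Delta-\Delta F\|\le\omega_N=\sum_{|l|\ge N}(|t_l|+|h_l|).$$

By (a), the matrices $\Delta P^{-1}$ and $PA^{-1}$ have norm $O(N)$, and $\sigma_{\eta+1}(\Delta P^{-1})=O(N\omega_N)$. Lemma 2 yields $\|\mathbf r_{\eta+1}\|=O(N^{2\eta+2}\omega_N)\|\mathbf b\|$, and $\omega_N$ decays exponentially. □

For $N\in\mathcal N$ and a fixed tolerance, part (b) gives a total of $O(N\log N)$ operations. For the exceptional right-hand sides, Theorem 1(c) still bounds the number of unscaled steps by $O(\log N/\log\log N)$.

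### 4.5. Symmetric systems with arbitrary zeros

For Hermitian matrices, averaging over $N$ can be replaced by averaging over a real shift, and no structure is needed. The tool is a matrix form of Boole's identity. It combines the Birman–Schwinger principle with the trace formula for the spectral shift function (compare [16], [20]).

**LEMMA 7.** *Let $B$ be an $N\times N$ Hermitian matrix, let $F$ have $N$ columns, and put $M(\lambda)=F(B-\lambda I)^{-1}F^*$. For every $\alpha>0$,*

$$\int_{\mathbb R}\sum_j\log^+\frac{\sigma_j(M(\lambda))}{\alpha}\,d\lambda=\frac{2\operatorname{tr}F^*F}{\alpha}.$$

*Proof.* Let $u>0$, and let $n_-$ count negative eigenvalues. Compute the inertia of

$$\begin{bmatrix}B-\lambda I&F^*\\F&uI\end{bmatrix}$$

from each of its two Schur complements. This shows that the number of eigenvalues of $M(\lambda)$ greater than $u$ is

$$n_-(B-u^{-1}F^*F-\lambda I)-n_-(B-\lambda I).$$

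The integral of this difference over $\lambda$ is the difference of the traces, namely $u^{-1}\operatorname{tr}F^*F$. Replacing $(B,\lambda)$ by $(-B,-\lambda)$ gives the same value for the eigenvalues less than $-u$. Add the two identities and integrate against $du/u$ from $\alpha$ to $\infty$. □

**THEOREM 5.** *Let $A$ and $P$ be arbitrary Hermitian matrices of the same order, and let $\tau$ be the trace norm of $P-A$. Fix $\mathbf b$, a number $\rho\in(0,1]$ and an integer $k_0\ge1$. For all real $\lambda$ outside a set of Lebesgue measure at most $32\tau/(\rho k_0)$, GMRES for $(A-\lambda I)\mathbf x=\mathbf b$ with the preconditioner $P-\lambda I$ satisfies*

$$\|\mathbf r_k\|\le\rho^k\|\mathbf b\|\qquad\text{for all }k\ge k_0.$$

*Proof.* Assume that $\|\mathbf b\|=1$, and discard the eigenvalues of $A$ and $P$ from the values of $\lambda$. Write $\Delta=P-A=FUF$, where $F=|\Delta|^{1/2}$ and $U$ is unitary. Let $\hat F$ be $F$ with the row $\sqrt\tau\,\mathbf b^*$ appended. Then $\operatorname{tr}F^*F=\tau$ and $\operatorname{tr}\hat F^*\hat F=2\tau$. Put

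$$M_1=F(P-\lambda I)^{-1}F,\qquad M_2=F(A-\lambda I)^{-1}F,\qquad M_3=\hat F(P-\lambda I)^{-1}\hat F^* .$$

The resolvent identity gives $(I-UM_1)^{-1}=I+UM_2$. With $E=\Delta(P-\lambda I)^{-1}$ and $\mathbf c=UF(P-\lambda I)^{-1}\mathbf b$, we have

$$q(E)E\mathbf b=Fq(UM_1)\mathbf c$$

for every polynomial $q$. Also $\|F\|\,\|\mathbf c\|\le\sqrt\tau\,\|\mathbf c\|\le\sigma_1(M_3)$. By (3.1) and Lemma 2,

$$\|\mathbf r_k\|\le\sigma_1(M_3)\prod_{j=1}^{k-1}\sigma_j(M_1)\bigl(1+\sigma_j(M_2)\bigr).$$

Take $\alpha=\rho/4$, and define

$$\Lambda(\lambda)=\sum_{m=1}^3\sum_j\log^+\frac{\sigma_j(M_m)}{\alpha}.$$

Since $\sigma\le\alpha\max(1,\sigma/\alpha)$ and $1+\sigma\le(1+\alpha)\max(1,\sigma/\alpha)$, we obtain

$$\|\mathbf r_k\|\le\alpha^k(1+\alpha)^ke^{\Lambda(\lambda)}\le(5\rho/16)^ke^{\Lambda(\lambda)}.$$

Because $5e/16<1$, the assertion holds whenever $\Lambda(\lambda)\le k_0$. By Lemma 7, $\int\Lambda\,d\lambda=8\tau/\alpha=32\tau/\rho$. Markov's inequality now bounds the measure of the remaining set. □

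**COROLLARY 1.** *Let $(f,g)\in\mathcal W_1$ with $t_n=t_{-n}$, and put $\tau_0=\sum|n|(|t_n|+|h_n|)$. Let $N$ and $\mathbf b$ be arbitrary, and let $\varepsilon,\delta\in(0,1)$. For all real $\lambda$ outside a set of measure at most $\delta$, which may depend on $N$ and $\mathbf b$, GMRES for $A-\lambda I$ with its Ku–Kuo preconditioner reduces the residual by the factor $\varepsilon$ within*

$$\bigl\lceil\max\{64\tau_0/\delta,\ \log_2(1/\varepsilon)\}\bigr\rceil$$

*steps.*

*Proof.* Hankel matrices are symmetric, so $A$ and $P$ are symmetric. The preconditioner (2.1) of $A-\lambda I$ is $P-\lambda I$. By (2.2), $\tau\le|\Delta|_1\le\tau_0$. Apply Theorem 5 with $\rho=1/2$. □

## 5. Examples

Three examples, all computed in closed form, illustrate the hypotheses of §4.

**Example 1.** The rational test problems of [11].

Their generating functions take the following values.

| Test problem | $f(1)$ | $g(1)$ | $f(-1)$ | $g(-1)$ |
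|---|---|---|---|---|
| 1 | 24/17 | 20/3 | −4/3 | 180/323 |
| 2 | 8/9 | 5/81 | 2 | 15 |
| 3 | 1/27 | 5 | 19 | 5/17 |

In each case $d(1)d(-1)<0$, so condition (4.2) of [11] cannot hold uniformly in $N$. The first two problems satisfy the hypothesis of Corollary 1. In the first, with $c=\cos\theta$,

$$f=1.5-\frac{0.255}{1.49+1.4c},\qquad g=\frac12\Bigl(1+\frac{0.255}{1.49-1.4c}+\frac{0.095}{1.81-1.8c}\Bigr).$$

The sum $f+g$ has a positive derivative in $c$ and changes sign. The difference $f-g$ is strictly concave in $c$, negative at $c=\pm1$ and positive at $c=0$. By Lemma 5 this pair is regular, with $\nu=3$. We have not checked the rational independence of its frequencies, nor the admissibility of the other two pairs.

**Example 2.** Outliers that do not converge.

Let $f=z+z^{-1}-2\cos\theta$ with $0<\theta<\pi$, let $g=0$, and let $N\ge3$. Then $\Delta$ has ones in its two off-diagonal corners and zeros elsewhere. By (4.1), all eigenvalues of $P^{-1}A$ equal $1$ except

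$$\tfrac12\bigl(1-y\cot\tfrac\theta2\bigr)\quad\text{and}\quad\tfrac12\bigl(1+y\tan\tfrac\theta2\bigr),\qquad y=\cot\tfrac{N\theta}2 .$$

If $\theta/\pi$ is irrational, the pair is admissible, and each outlier runs through a dense subset of $\mathbb R$ as $N$ varies. Exceptional orders are therefore unavoidable in the entry and eigenvalue bounds of Theorem 4.

**Example 3.** Sharpness of Theorem 5.

Let $P=0$ and $A=\operatorname{diag}(\cos(j\pi/k))_{j=0}^k$, and let $\mathbf b$ be the unit vector with equal positive components. Then $\tau\le2k$. The $k$th residual is $q(A)\mathbf b$ for a polynomial of degree at most $k$ with $q(\lambda)=1$. For $|\lambda|>1$, Lagrange interpolation at the diagonal entries gives

$$1\le|T_k(\lambda)|\max_j|q(A_{jj})|<(2|\lambda|)^k\sqrt{k+1}\,\|\mathbf r_k\|,$$

where $T_k$ is the Chebyshev polynomial. Hence $\|\mathbf r_k\|>(4|\lambda|)^{-k}\ge\rho^k$ whenever $1<|\lambda|\le1/(4\rho)$. For $\rho\le1/8$, these shifts have measure at least $1/(4\rho)\ge\tau/(8\rho k)$. In this range only the constant $32$ in Theorem 5 can be improved.

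## 6. Conclusion

The Ku–Kuo preconditioner remains effective when $|f|^2-|g|^2$ changes sign. For generic real generating sequences with a finite first moment, and for most orders $N$, the inverse of the Toeplitz-plus-Hankel matrix has bounded entries. GMRES then converges superlinearly at a rate independent of $N$, for all right-hand sides after scaling and for most of them without it. For symmetric systems with a finite first moment, a bound independent of $N$ holds for every order and most real shifts, whatever the zeros may be. Nonsymmetric systems whose inverse symbol has multiple poles on the unit circle, and the effect of rounding errors, are not covered by this analysis.
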